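# On the number of constraints needed by the short-step build-up barrier method for LP

Claude

*Autonomous unpublished manuscript*

The build-up method of den Hertog, Roos and Terlaky follows the central path of a growing subset of the constraints of a linear program. We ask how small this subset can be if it is chosen with hindsight. Suppose the problem has $m$ variables and satisfies the usual regularity assumptions, and let the barrier parameter decrease by a factor $\exp(\Lambda)$, $\Lambda\ge1$. We prove that some $O(m^{3/2}\Lambda^2)$ of the constraints, neither weighted nor shifted, have a central path that stays feasible for the whole problem. The bound does not depend on the total number of constraints, and its proof is not constructive. Conversely, for $m\ge4$ there are problems on which every short-step strategy that maintains feasible approximate centers and never deletes a constraint needs $\Omega(m\Lambda^2)$ constraints. In each fixed dimension $m\ge4$ the worst case is therefore $\Theta(\Lambda^2)$.

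*interior point method; linear programming; central path; build-up method; vector balancing*

## 1. Introduction

An iteration of a logarithmic barrier method involves all $n$ constraints of a linear program, although $m$ of them determine the optimal value. When $n$ is much larger than $m$, it is attractive to work with a subset. Den Hertog, Roos and Terlaky [6] follow the central path of a subset and enlarge the subset whenever a trial point violates, or nearly violates, another constraint. They bound the number of Newton steps in terms of the size $q^*$ of the final subset. For $q^*$ itself their analysis gives nothing better than $n$ in general.

Bounds independent of $n$ are known for related cutting plane methods; see [5] for the extension of the build-up method to that setting and [13] for a survey. Goffin, Luo and Ye [8] keep all cuts and obtain a bound that is polynomial in the reciprocal of the accuracy. Atkinson and Vaidya [1] obtain a bound that is polynomial in its logarithm, by shifting cuts and deleting some of them.

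A second line of work changes the weights of the constraints. Lee and Sidford [11] use weights that vary with the iterate. Sparsification theorems [2], [14] replace a given sum, such as the normal matrix at one point, by a short reweighted sum. Clarkson [3] does find small unweighted subsets, but these only have to determine the optimum.

None of these results concerns the central path of one unweighted subset. In this note we ask for the best initial subset for the build-up method: *how many constraints must be selected so that their central path never leaves the feasible region?* We have not found this question in the literature. Its difficulty is that each selected constraint moves the entire path, so a constraint that repairs one part of the path may push another part outside.

Let the barrier parameter range over $[\exp(-\Lambda)\mu_0,\mu_0]$ with $\Lambda\ge1$. Under the assumptions of Section 2 we show that $O(m^{3/2}\Lambda^2)$ constraints suffice. Started from this subset, with short steps and a small enough proximity threshold, the algorithm of [6] adds nothing in this range. We prove that the subset exists, but give no efficient way to find it.

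For $m\ge4$ we also show that $\Omega(m\Lambda^2)$ constraints may be necessary. This holds for every short-step build-up strategy, whatever its initial subset and selection rule. If deletions are allowed, $O(m^{3/2}\Lambda)$ constraints in total keep the centers feasible. In fixed dimension, never deleting thus costs a factor of order $\Lambda$ on these problems.

Section 2 gives the definitions and three facts about central paths. The upper bound is proved in Section 3 and the lower bound in Section 4. The Appendix derives a rounding lemma from the vector balancing theorem of Guo, Fang and Lu [9].

Throughout, $e$ is the all-one vector and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\succeq$ for the semidefinite order. All implied constants are absolute.

## 2. Subsystems and their central paths

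We consider the problem

$$\text{(D)}\qquad \max\{b^Ty:\ s_i(y):=c_i-a_i^Ty\ge0,\ i=1,\dots,n\},\qquad y\in\mathbb R^m .$$

We assume that $A=(a_1,\dots,a_n)$ has rank $m$, that some $y$ has $s(y)>0$, and that the optimal set is nonempty and bounded. We fix $\mu_0>0$ and $\Lambda\ge1$, and put $\mu_{\min}:=\exp(-\Lambda)\mu_0$. The word *feasible* always refers to all $n$ constraints.

For $Q\subseteq\{1,\dots,n\}$ let

$$f_Q(y,\mu):=\frac{b^Ty}{\mu}+\sum_{i\in Q}\ln s_i(y),$$

with value $-\infty$ if one of these slacks is not positive. If $A_Q$ has rank $m$, there is at most one maximizer $y_Q(\mu)$. As in [6], proximity to it is measured by

$$\delta_Q(y,\mu):=\min\Big\{\Big(\sum_{i\in Q}\big(x_is_i(y)/\mu-1\big)^2\Big)^{1/2}:\ A_Qx_Q=b\Big\}.$$

We extend the minimizer by zeros and call it the *multiplier* $x$. If $y$ is feasible and $\delta_Q(y,\mu)\le\frac12$, then $x_i>0$ and $\frac12\le x_is_i(y)/\mu\le\frac32$ for all $i\in Q$.

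The Build-Up Algorithm of [6] starts from a strictly feasible $y$ with $\delta_Q(y,\mu_0)\le\frac12$. It repeatedly multiplies $\mu$ by $1-\theta$ and then maximizes $f_Q$ along Newton directions until $\delta_Q\le\frac12$ holds again. A trial point with $s_j<2^{-t}$ for some $j\notin Q$ is rejected, and one or more such $j$ join $Q$.

To cover all selection rules at once, we call a finite sequence $(Q_k,\mu_k,y^k)$, $k=0,1,\dots$, a *short-step build-up sequence* if

1. $Q_0\subseteq Q_1\subseteq\cdots$, and $A_{Q_0}$ has rank $m$;
2. $y^k$ is feasible and $\delta_{Q_k}(y^k,\mu_k)\le\frac12$;
3. $\mu_{k+1}=(1-\theta_k)\mu_k$ with $0\le\theta_k\le\min\{\frac12,|Q_k|^{-1/2}\}$, and the last $\mu_k$ is at most $\mu_{\min}$.

When the algorithm is run with such reductions, its outer iterates form a sequence of this kind. So do suitable points on the central path of a fixed $Q$ of rank $m$, if that path is feasible on $[\mu_{\min},\mu_0]$.

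The first lemma is Lemma 5 of [6], applied to a subsystem that has a central path.

**Lemma 1.** *Let $q=|Q|$, $\delta_Q(y,\mu)\le\frac12$ and $\bar\mu=(1-\theta)\mu$ with $0<\theta<1$. Then*

$$f_Q(y_Q(\bar\mu),\bar\mu)-f_Q(y,\bar\mu)\le\frac{\theta}{1-\theta}(\theta q+3\sqrt q)+\frac13 .$$

For weights $w\in\mathbb R^n$, $w>0$, let $y_w(\tau)$ maximize $\exp(\tau)b^Ty/\mu_0+\sum_iw_i\ln s_i(y)$. Under our assumptions this point exists, is unique and depends smoothly on $(w,\tau)$. Put

$$\nu_i(\tau):=\frac{d}{d\tau}\ln s_i(y_w(\tau)).$$

The next lemma is the standard bound on the speed of a central path.

**Lemma 2.** $\sum_iw_i\nu_i(\tau)^2\le\sum_iw_i$.

**Proof.** The optimality condition is

$$\exp(\tau)\,b/\mu_0=\sum_iw_ia_i/s_i. \tag{1}$$

The left side equals its own derivative, so $\sum_iw_ia_i/s_i=-\sum_iw_i\nu_ia_i/s_i$. Taking the inner product with $dy_w/d\tau$ gives $-\sum_iw_i\nu_i=\sum_iw_i\nu_i^2$. Now apply the Cauchy–Schwarz inequality. □

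We also need to control the segment between two consecutive approximate centers.

**Lemma 3.** *Let $(Q,\mu,y)$ and $(Q',\mu',y')$ be consecutive members of a short-step build-up sequence, with multipliers $x,x'$, and let $j=|Q'\setminus Q|$. There are $\varepsilon_i\ge0$ with $\sum_i\varepsilon_i\le1+j$ such that, for all $\alpha\in[0,1]$, the numbers*

$$\omega_i:=\big((1-\alpha)x_i+\alpha x_i'\big)\,s_i\big((1-\alpha)y+\alpha y'\big)/\mu$$

*satisfy $\omega_i\le\frac32+\varepsilon_i$ for all $i$, and $\omega_i\ge\frac14$ for $i\in Q$.*

**Proof.** Write $s=s(y)$, $s'=s(y')$, $p_i=x_is_i/\mu$ and $p_i'=x_i's_i'/\mu$. Define

$$4\varepsilon_i:=(x_is_i'+x_i's_i)/\mu-2\sqrt{p_ip_i'} .$$

This is nonnegative because $x,x',s,s'\ge0$. Expanding the product gives

$$\omega_i=\Big((1-\alpha)\sqrt{p_i}+\alpha\sqrt{p_i'}\Big)^2+4\alpha(1-\alpha)\varepsilon_i .$$

The bounds on $\omega_i$ follow, since $p_i,p_i'\le\frac32$ for all $i$ and $p_i,p_i'\ge\frac14$ on $Q$.

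From $(x-x')^T(s-s')=0$ we get $4\sum_i\varepsilon_i=\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$. On the coordinates in $Q$ we have $\|p-e\|\le\frac12$ and $\|p'-e\|\le\frac12+\theta\sqrt{|Q|}\le\frac32$. Since $|\sqrt a-1|\le|a-1|$, these coordinates contribute at most $4$ to the sum. Each of the $j$ new indices contributes at most $\frac32$, and the other indices contribute nothing. □

## 3. A small initial subset

We first select the constraints fractionally. The weights are chosen so that a constraint of weight less than one has a slowly varying slack and little influence on the weighted path. We then round the weights to $0$ and $1$.

Influence is measured with a damped normal matrix. The contraction argument below is the one used by Cohen and Peng [4] for Lewis weights.

**Lemma 4.** *Let $u_1,\dots,u_n$ span $\mathbb R^m$, and let $w>0$ and $R>0$. There is a unique positive definite matrix $M$ such that*

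$$M=\sum_i\frac{w_iu_iu_i^T}{1+\rho_i},\qquad \rho_i:=\big(R\,u_i^TM^{-1}u_i\big)^{1/2}. \tag{2}$$

*It depends continuously on $w$ and the $u_i$, and $\sum_iw_i\rho_i^2/(1+\rho_i)=Rm$.*

**Proof.** The positive definite matrices are complete in the Thompson metric

$$d(M,M')=\min\{d:\ \exp(d)M\succeq M'\succeq\exp(-d)M\}.$$

Moving $M$ over a distance $d$ changes each $1+\rho_i$ by a factor of at most $\exp(d/2)$. Hence the right side of (2) is a contraction with ratio $\frac12$, depending continuously on the data. This gives existence, uniqueness and continuity. For the last claim, multiply (2) by $RM^{-1}$ and take the trace. □

In the next lemma a *block* is a copy of $\mathbb R$, of $\mathbb R^m$, or of the space of symmetric $m\times m$ matrices. It is essential that the bound does not depend on the number of blocks. The proof is in the Appendix.

**Lemma 5.** *For $i$ in a finite set $U$, let $w_i\in[0,1]$ and let $z_i=(z_{i1},z_{i2},\dots)$ belong to a fixed product of countably many blocks, with $\sum_l|z_{il}|^2\le1$. Then there is a $\chi\in\{0,1\}^U$ such that*

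$$\Big\|\sum_{i\in U}(\chi_i-w_i)z_{il}\Big\|\le75\sqrt m\qquad\text{for every } l .$$

Put

$$R:=40000\sqrt m,\qquad N:=\lceil2\Lambda^2\rceil,\qquad h:=\Lambda/N,$$

and divide $[0,\Lambda]$ into closed intervals $I_1,\dots,I_N$ of length $h$. For given $w>0$ abbreviate $s_i(y_w(\tau))$ to $s_i(\tau)$, and define

$$\bar s_{ik}:=\max_{\tau\in I_k}s_i(\tau),\qquad u_{ik}:=a_i/\bar s_{ik}.$$

Let $M_k$ and $\rho_{ik}$ be obtained by applying Lemma 4 to $u_{1k},\dots,u_{nk}$.

**Lemma 6.** *There is a $w\in[1/n,1]^n$ with $\sum_iw_i\le2+4RmN$ such that every $i$ with $w_i<1$ satisfies*

$$\sum_{k=1}^N\rho_{ik}^2\le1,\qquad h\int_0^\Lambda\nu_i(\tau)^2\,d\tau\le1. \tag{3}$$

**Proof.** The functions

$$\kappa_i(w):=\sum_{k=1}^N\frac{2\rho_{ik}^2}{1+\rho_{ik}}+h\int_0^\Lambda\nu_i(\tau)^2\,d\tau$$

are continuous on the cube $[1/n,1]^n$. Map $w$ to the projection of $w+\kappa(w)-e$ onto the cube. By Brouwer's theorem this map has a fixed point $w$. At that point, $w_i<1$ implies $\kappa_i\le1$, and $w_i>1/n$ implies $\kappa_i\ge1$.

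If $\kappa_i\le1$, then $\rho_{ik}\le1$ for every $k$. Hence $2\rho_{ik}^2/(1+\rho_{ik})\ge\rho_{ik}^2$, and (3) follows. Moreover, by Lemmas 2 and 4,

$$\sum_iw_i\le1+\sum_iw_i\kappa_i\le1+2RmN+h\Lambda\sum_iw_i .$$

Since $h\Lambda\le\frac12$, this gives the bound on the total weight. □

**Theorem 1.** *There are a subset $Q$ with $|Q|=O(m^{3/2}\Lambda^2)$ and $\operatorname{rank}A_Q=m$, and a number $\eta>0$, with the following property. For every $\mu\in[\mu_{\min},\mu_0]$ the center $y_Q(\mu)$ exists, and every $y$ with*

$$f_Q(y,\mu)\ge f_Q(y_Q(\mu),\mu)-9$$

*satisfies $s_j(y)\ge\eta$ for all $j\notin Q$. In particular, $y_Q(\mu)$ is strictly feasible for* (D).

**Proof.** Take $w$ from Lemma 6 and let $U:=\{i:w_i<1\}$. Put

$$v_{ik}:=\sqrt R\,M_k^{-1/2}u_{ik},\qquad r_{ik}(\tau):=\bar s_{ik}/s_i(\tau)\quad(\tau\in I_k).$$

Then $\|v_{ik}\|=\rho_{ik}$ and $r_{ik}\ge1$, and (2) becomes

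$$\sum_i\frac{w_iv_{ik}v_{ik}^T}{1+\rho_{ik}}=RI. \tag{4}$$

*Expanding the slacks.* Let $i\in U$. By (3) and the Cauchy–Schwarz inequality, $\ln s_i$ varies by at most $1$ on $I_k$. So $r_{ik}\le3$. Identify $I_k$ affinely with $[0,1]$. In the new variable $r_{ik}'=-h\nu_ir_{ik}$, so (3) gives $\int_0^1(r_{ik}')^2\le9$.

Let $\varphi_0=1$, and let $\varphi_1,\varphi_2,\dots$ be the primitives, vanishing at $0$, of the orthonormal Haar basis of $L^2[0,1]$. Expanding $r_{ik}'$ in this basis and integrating, we obtain

$$r_{ik}=\sum_{l\ge0}\beta_{ikl}\varphi_l,\qquad \sum_{l\ge0}\beta_{ikl}^2=r_{ik}(0)^2+\int_0^1(r_{ik}')^2\le18 .$$

The primitives at dyadic level $j$ have nonoverlapping supports and height $2^{-j/2-1}$. Hence, at every point,

$$\sum_{l\ge0}|\varphi_l|\le2+\sum_{j\ge0}2^{-j/2-1}<4. \tag{5}$$

*Rounding.* For $i\in U$ let $z_i$ consist of the blocks

$$1,\qquad \frac{v_{ik}v_{ik}^T}{1+\rho_{ik}}\quad(1\le k\le N),\qquad \beta_{ikl}v_{ik}\quad(1\le k\le N,\ l\ge0).$$

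By (3), their squared norms add up to at most $1+1+18<25$. Apply Lemma 5 to the vectors $z_i/5$. The rounding error of the $z_i$ is then at most $B:=375\sqrt m$ in every block. Put $\chi_i=1$ for $i\notin U$, and let $Q:=\{i:\chi_i=1\}$.

The first block gives

$$|Q|\le2+4RmN+B=O(m^{3/2}\Lambda^2).$$

The matrix blocks and (4) give

$$\sum_{i\in Q}\frac{v_{ik}v_{ik}^T}{1+\rho_{ik}}\succeq(R-B)I\succeq\frac R2I, \tag{6}$$

so $A_Q$ has rank $m$. The vector blocks and (5) give

$$\Big\|\sum_i(w_i-\chi_i)\,r_{ik}(\tau)\,v_{ik}\Big\|\le4B\qquad\text{for all }\tau\in I_k. \tag{7}$$

*Locating the center.* Fix $\tau\in I_k$ and let $\mu=\exp(-\tau)\mu_0$. Write $y=y_w(\tau)+\sqrt R\,M_k^{-1/2}d$. Then

$$s_i(y)=s_i(\tau)(1-\zeta_i),\qquad \zeta_i:=r_{ik}(\tau)\,v_{ik}^Td .$$

Wherever $f_Q$ is finite, (1) yields

$$f_Q(y,\mu)-f_Q(y_w(\tau),\mu)=\sum_i(w_i-\chi_i)\zeta_i+\sum_{i\in Q}\big(\zeta_i+\ln(1-\zeta_i)\big).$$

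For $\zeta<1$ we have $\zeta+\ln(1-\zeta)\le-\frac12\zeta^2/(1+|\zeta|)$, and $\zeta^2/(1+|\zeta|)$ increases with $|\zeta|$. If $\|d\|\le1$, then $|v_{ik}^Td|\le\min\{|\zeta_i|,\rho_{ik}\}$. Therefore

$$\zeta_i+\ln(1-\zeta_i)\le-\frac{(v_{ik}^Td)^2}{2(1+\rho_{ik})}.$$

Together with (6) and (7), this shows that

$$f_Q(y,\mu)-f_Q(y_w(\tau),\mu)\le4B\|d\|-\frac R4\|d\|^2\qquad\text{for }\|d\|\le1 .$$

At $\|d\|=\frac16$ the right side equals $(250-40000/144)\sqrt m<-9$. By concavity, the closed set

$$\{y:\ f_Q(y,\mu)\ge f_Q(y_w(\tau),\mu)-9\}$$

lies in the region $\|d\|<\frac16$. So $y_Q(\mu)$ exists, and the level set in the theorem lies in the same region.

Every $j\notin Q$ belongs to $U$. In this region it therefore has $|\zeta_j|\le3\cdot1\cdot\frac16$, whence $s_j(y)\ge\frac12s_j(\tau)$. The theorem follows with $\eta:=\frac12\min\{s_i(\tau):1\le i\le n,\ 0\le\tau\le\Lambda\}$. □

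**Theorem 2.** *Let $Q$ and $\eta$ be as in Theorem 1. Start the Build-Up Algorithm with this $Q$, with $2^{-t}\le\eta$ and with $0<\theta\le\min\{\frac12,|Q|^{-1/2}\}$. Then no constraint is added as long as $\mu\ge\mu_{\min}$.*

**Proof.** By Lemma 1, after each reduction of $\mu$ the value of $f_Q$ is within $2(1+3)+\frac13<9$ of its maximum. The line searches do not decrease $f_Q$. By Theorem 1, every trial point has $s_j\ge\eta\ge2^{-t}$ for all $j\notin Q$. □

The proof of Theorem 1 also applies when only $N$ prescribed values of $\mu$ matter. We then let each $I_k$ be a single point and omit the integral from $\kappa_i$. This gives $O(m^{3/2}N)$ constraints whose $N$ centers are feasible. For $b=0$ and $N=1$ we obtain a Helly-type statement: every bounded, strictly feasible system of linear inequalities in $\mathbb R^m$ has a subsystem of size $O(m^{3/2})$ whose analytic center satisfies the whole system.

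## 4. A lower bound for short-step build-up strategies

Deza, Nematollahi and Terlaky [7] use redundant constraints to push a central path toward the boundary. A build-up strategy can simply leave such constraints out. In our example the push comes from the very constraints that the strategy needs.

Informally, $K$ constraints chosen from one curved wall press the center against that same wall. One constraint then holds the center back over a stretch of length about $K^{-1/2}$. So $K$ constraints last for a length of about $\sqrt K$.

Let $T$ be a sufficiently large integer. Define a coarse grid and a fine grid containing it:

$$\mathcal C:=\{2^j:-2T\le j\le T\},\qquad \mathcal F:=\{2^ji/T:\ -2T\le j<T,\ T\le i\le2T\},$$

where $i$ and $j$ are integers. With the convention $y_0:=1$, the problem is to maximize $-y_4$ subject to $y_1,\dots,y_4\ge0$ and

$$\lambda^2y_{l-1}-2\lambda y_l+y_{l+1}\ge0\qquad\begin{cases}\lambda\in\mathcal C,&l=1,3,\\ \lambda\in\mathcal F,&l=2.\end{cases} \tag{8}$$

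We call the constraints with $l=2$ *fine*. There are $n\le4T^2$ constraints, of which at most $7T$ are not fine.

We use two properties of (8). First, for $a\ge0$ the point $(a,a^2,a^3,a^4)$ is feasible, with slacks $a^{l-1}(\lambda-a)^2$. Its average over $a\in[0,1]$ is strictly feasible. Second, for feasible $y$ and $\lambda\in\mathcal C$,

$$\text{the sequence } g_l:=y_l/\lambda^l,\quad l=0,\dots,4,\quad\text{is convex.} \tag{9}$$

The point $0$ is optimal, and (9) with $\lambda=1$ shows that the optimal set is bounded. So the assumptions of Section 2 hold.

**Lemma 7.** *Let $y$ be feasible, let $A_Q$ have rank $4$, and let $\delta_Q(y,\mu)\le\frac12$, where $\mu=\sigma^4$ and $2^{-T}\le\sigma\le1$. Then $Q$ contains a fine constraint, and*

$$|\ln(y_l/\sigma^l)|=O(\ln T),\qquad l=1,\dots,4. \tag{10}$$

**Proof.** Let $x$ be the multiplier. By the rank condition, $y_2$ occurs in some constraint of $Q$. Its coefficient is negative only in the slacks of fine constraints. Since $x_Q>0$ and $b_2=0$, the equation $Ax=b$ forces a fine constraint into $Q$.

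For every feasible $y'$,

$$0\le x^Ts(y')=x^Ts(y)+y_4'-y_4\le\tfrac32n\mu+y_4'-y_4. \tag{11}$$

Taking $y'=0$ gives $y_4\le2n\sigma^4$. Now (9), with $\lambda\in\mathcal C\cap[\sigma,2\sigma]$, gives $y_l\le2n(2\sigma)^l$ for all $l$.

For the lower bounds let $i\in Q$ be fine, with parameter $\lambda_i$. Take $y'=(a,a^2,a^3,a^4)$, where $a=\sigma$ if $\lambda_i\le\sigma/2$ and $a=\sigma/4$ otherwise. In both cases $s_i(y')\ge\sigma(\lambda_i^2+\sigma^2)/80$. By (11) we have $x_is_i(y')\le2n\mu$, whereas $x_is_i(y)\ge\mu/2$. Hence

$$\lambda_i^2y_1+y_3\ge s_i(y)\ge\frac{\sigma(\lambda_i^2+\sigma^2)}{320n}.$$

So $y_1\ge\sigma/(320n)$ or $y_3\ge\sigma^3/(320n)$.

In the second case choose $\lambda\in\mathcal C$ between $640n^2\sigma$ and $1280n^2\sigma$. Then $g_4\le g_3$, so (9) gives $g_1\ge g_3$, that is, $y_1\ge y_3/\lambda^2$. In either case, therefore, $y_1\ge\sigma T^{-O(1)}$. Finally choose $\lambda\in\mathcal C\cap[y_1/2,y_1]$. Then $g_1\ge g_0=1$, and (9) gives $y_l\ge\lambda^l$ for all $l$. □

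For $y>0$ we call $\pi(y):=\ln(y_2/y_1)$ the *position* of $y$. For a fine constraint $i$ we put $d_i:=\ln\lambda_i-\pi(y)$. The next lemma says that the fine constraints near the position must balance all the fine constraints together.

**Lemma 8.** *Let $y>0$ be feasible, with $y_1$, $y_2/y_1$ and $y_3/y_2$ in $[2^{-2T},2^T]$. Let $x\ge0$, $Ax=b$, $\mu>0$ and $\omega_i:=x_is_i(y)/\mu$. Let $E$ be the set of fine $i$ with $x_i>0$. If $|d_i|\ge2/T$ for all $i\in E$, then*

$$\sum_{i\in E}\omega_i\le700\sum_{i\in E}\frac{\omega_i}{d_i^2}+\frac16\max_{1\le i\le n}\omega_i .$$

**Proof.** Use (8) with $l=1$ and $\lambda\in[y_1/2,y_1]$, and with $l=3$ and $\lambda\in[y_3/(2y_2),y_3/y_2]$. This gives

$$y_2\ge\tfrac34y_1^2,\qquad y_2y_4\ge\tfrac34y_3^2. \tag{12}$$

Let $\dot s_i$ be the derivative of $s_i$ in the direction $(y_1,256y_2,y_3,0)$. This direction is orthogonal to $b$, so $\sum_ix_i\dot s_i=0$. The sign constraints have $\dot s_i\ge0$.

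For $l=1$ we have $\dot s=256y_2-2\lambda y_1$, and we put $\epsilon:=2y_1/\lambda$. For $l=3$ we have $\dot s=256\lambda^2y_2-2\lambda y_3$, and we put $\epsilon:=2\lambda y_3/y_4$. In both cases $\dot s<0$ implies $\epsilon<\frac1{48}$ by (12), and then

$$-\dot s/s\le\epsilon/(1-\epsilon)\le2\epsilon .$$

Within each of the two families the values of $\epsilon$ form a geometric progression with ratio $2$. So each family contributes at least $-\frac1{12}\mu\max_i\omega_i$ to $\sum_ix_i\dot s_i$.

A fine constraint has $\dot s_i=s_i-510\lambda_iy_2$. Consequently,

$$\sum_{i\in E}\omega_i\le\frac{510}{\mu}\sum_{i\in E}x_i\lambda_iy_2+\frac16\max_i\omega_i. \tag{13}$$

Put $\ell:=y_2/y_1$. As a function of $\lambda$, the fine slack equals $y_1(\lambda-\ell)^2$ plus a constant. It is nonnegative at a point of $\mathcal F$ within distance $\ell/(2T)$ of $\ell$. For $i\in E$ the hypothesis gives $|\lambda_i-\ell|\ge\ell/T$. Hence

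$$s_i\ge\tfrac34y_1(\lambda_i-\ell)^2=3\lambda_iy_2\sinh^2(d_i/2)\ge\tfrac34\lambda_iy_2d_i^2 .$$

Substitution in (13) proves the lemma. □

**Theorem 3.** *For all $m\ge4$, $\Lambda\ge1$ and $\mu_0>0$ there is a problem* (D) *with $O(m\Lambda^2)$ constraints on which every short-step build-up sequence ends with $\Omega(m\Lambda^2)$ constraints. In particular, every $Q$ of rank $m$ whose central path is feasible on $[\mu_{\min},\mu_0]$ has $|Q|=\Omega(m\Lambda^2)$.*

**Proof.** If $\Lambda$ is bounded by a constant, take the constraints $y\ge0$ with $b=-e$ and use $|Q_0|\ge m$. So let $\Lambda$ be large. After scaling $b$ we may assume $\mu_0=1$. We first treat $m=4$, using (8) with $T=\lfloor\Lambda/3\rfloor$.

Since $\mu_{\min}<2^{-4T}$, we can cut the sequence off at its last member with $\mu_k\ge2^{-4T}$. That member has $\mu_k\le2^{1-4T}$. Join consecutive points $y^k,y^{k+1}$ by segments.

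Because $\mu_{k+1}\ge\mu_k/2$, estimate (10) holds on the whole $k$-th segment with $\sigma=\mu_k^{1/4}$. In particular, the range conditions of Lemma 8 hold there. Let $J_k$ be the interval of positions taken on this segment. By (10) and continuity,

$$\operatorname{length}(J_k)=O(\ln T),\qquad \operatorname{measure}\Big(\bigcup_kJ_k\Big)\ge T\ln2-O(\ln T). \tag{14}$$

Let $K_k$ be the number of fine constraints in $Q_k$, let $K^*$ be its last value, and put $j_k:=|Q_{k+1}\setminus Q_k|$. We bound the measure in (14) from above by distinguishing three kinds of steps.

*(a) Steps with $K_k\le\sqrt T$.* Apply Lemma 8 to $y^k$ and its multiplier. Here $E\ne\emptyset$ by Lemma 7, so

$$\tfrac16\max_i\omega_i\le\tfrac14\le\tfrac12\sum_{i\in E}\omega_i .$$

Hence some fine $i\in Q_k$ has $|d_i|\le38$. The sets $Q_k$ are nested, so at most $\sqrt T$ different constraints occur in this way. These steps cover a measure of $O(\sqrt T\ln T)$.

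*(b) Steps with $K_k>\sqrt T$ and $j_k\ge K_k/4$.* Such a step either multiplies $K_k$ by at least $\frac98$, or adds at least $\sqrt T/8$ constraints that are not fine. The first happens $O(\ln T)$ times and the second $O(\sqrt T)$ times. These steps also cover a measure of $O(\sqrt T\ln T)$.

*(c) Steps with $K_k>\sqrt T$ and $j_k<K_k/4$.* Group these steps according to the power of two $K$ for which $K\le K_k<2K$, and fix one group. Let $Z$ be the set of fine constraints present after its last step. Then $|Z|\le3K$, and the $j_k$ in the group add up to at most $3K+7T$.

Let $\varepsilon_{ik}$ be the numbers of Lemma 3 for step $k$. Put $W_i:=\frac32+\max_k\varepsilon_{ik}$, with the maximum taken over the group. If $j_k=0$, then every $\varepsilon_{ik}\le1$. Otherwise $\sum_i\varepsilon_{ik}\le2j_k$. Hence

$$\sum_{i\in Z}W_i\le\tfrac52|Z|+2(3K+7T)=O(K+T). \tag{15}$$

Consider a point on a segment of the group, with position $\pi$ and with the interpolated multiplier of Lemma 3. That lemma gives

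$$\sum_{i\in E}\omega_i\ge\frac{K_k}4,\qquad \frac16\max_i\omega_i\le\frac16\Big(\frac52+\frac{K_k}4\Big)\le\frac{K_k}8 .$$

By Lemma 8, either $\pi$ is within $2/T$ of $\ln\lambda_i$ for some $i\in Z$, or $\sum_{i\in Z}W_i/d_i^2\ge K/5600$. In the latter case

$$\sum_{i\in Z}\min\Big\{1,\ \frac{5600\,W_i}{K(\pi-\ln\lambda_i)^2}\Big\}\ge1 .$$

For $a>0$ we have $\int_{\mathbb R}\min\{1,a^2/\xi^2\}\,d\xi=4a$. So the group covers a measure of at most

$$\frac{4|Z|}T+4\sum_{i\in Z}\sqrt{5600\,W_i/K}=O(\sqrt{K+T}).$$

Here we used the Cauchy–Schwarz inequality, (15) and $K\le4T^2$.

Summing over the powers of two $K\le K^*$, adding (a) and (b), and comparing with (14), we find

$$T\ln2\le O(\sqrt{K^*})+O(\sqrt T\ln T).$$

Thus $K^*=\Omega(T^2)=\Omega(\Lambda^2)$.

For general $m$, take $\lfloor m/4\rfloor$ copies of (8) in disjoint variables and add their objectives. Give each remaining variable a sign constraint and objective coefficient $-1$. The multipliers split over the copies, so a short-step build-up sequence restricts to such a sequence for each copy. Each copy therefore contributes $\Omega(\Lambda^2)$ constraints. □

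Neither the nesting of the subsets nor the restriction on the steps can be dropped from Theorem 3. Applying Theorem 1 to $\lceil\Lambda\rceil$ consecutive ranges of unit logarithmic length gives subsets of size $O(m^{3/2})$, each with a feasible path on its own range. Together they use only $O(m^{3/2}\Lambda)$ constraints. Likewise, for $\theta=\frac12$ the remark at the end of Section 3 gives one subset of size $O(m^{3/2}\Lambda)$ whose centers are feasible at all the values $\mu_k$. That remark says nothing about the Newton iterates between these centers.

Theorems 1 and 3 determine the dependence on $\Lambda$ for every fixed $m\ge4$. They leave a factor $\sqrt m$ in the dependence on the dimension. We also do not know whether a subset as in Theorem 1 can be found in polynomial time.

## Appendix: Rounding the weights

We use the following special case of [9, Corollary 2.3].

*Let $\mathcal K$ be a nonempty, bounded, open, convex subset of a Euclidean space, with $\mathcal K=-\mathcal K$. Suppose a Lipschitz probability density $p$ vanishes outside $\mathcal K$ and satisfies $\int|\partial_vp|\le\kappa|v|$ for all $v$. Then any finite family of vectors of Euclidean norm at most $1/(3\kappa)$ has a signed sum in $\mathcal K$.*

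Product densities are used for this purpose in [9] and [15]. The computation with square roots below follows the one for the cube in [10].

**Proof of Lemma 5.** First let the number of blocks be finite. A standard Gaussian element $G$ of any block has $\mathbb E\|G\|\le2\sqrt m$. For a matrix block this follows by writing $G=(X+X^T)/2$, where $X$ has independent standard normal entries, and using the classical bound $\mathbb E\|X\|\le2\sqrt m$. So $\|G\|\le4\sqrt m$ with probability at least $\frac12$.

Let $\gamma$ be the standard Gaussian density of the block, and put

$$\phi(z):=\min\{1,\max\{0,\,4\sqrt m+1-\|z\|\}\},\qquad \psi:=\phi\sqrt\gamma\,\Big/\Big(\int\phi^2\gamma\Big)^{1/2}.$$

Then $\int\phi^2\gamma\ge\frac12$, and $\phi$ is $1$-Lipschitz with respect to $|\cdot|$. Almost everywhere,

$$\partial_v(\phi\sqrt\gamma)=\big(\partial_v\phi-\tfrac12\langle v,z\rangle\phi\big)\sqrt\gamma .$$

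Hence $\|\partial_v\psi\|_{L^2}\le\frac32\sqrt2\,|v|$.

Let $\Psi$ be the product of the functions $\psi$ over all blocks. Since $\int\psi\,\partial_v\psi=0$, the cross terms in $\|\partial_v\Psi\|_{L^2}^2$ vanish, and $\Psi$ satisfies the same bound. So the density $p=\Psi^2$ has

$$\int|\partial_vp|\le2\|\Psi\|_{L^2}\|\partial_v\Psi\|_{L^2}\le5|v| .$$

It vanishes outside $\mathcal K:=\{z:\|z_l\|<5\sqrt m\text{ for all }l\}$. By the quoted result, every subfamily of the $z_i$ has a signed sum in $15\mathcal K$.

We now round digit by digit, as in Lovász, Spencer and Vesztergombi [12]. Suppose all $w_i$ are multiples of $2^{-j}$, with $j\ge1$. Choose such signs for the indices where $w_i$ is an odd multiple, and change these $w_i$ by $\pm2^{-j}$ accordingly. The new weights are multiples of $2^{-j+1}$ in $[0,1]$, and $\sum_iw_iz_i$ changes by an element of $2^{-j}\cdot15\mathcal K$. Repeating this gives a $0$–$1$ vector $\chi$ with total error in $15\mathcal K$, which is the stated bound.

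Arbitrary weights and countably many blocks follow by passing to the limit, because there are only finitely many choices of $\chi$. □
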